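# Convergence of the Picard iteration method for absolute value equation is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sufficient conditions are known for the convergence of the Picard iteration method, and of its inexact variants, for the absolute value equation $Ax-|x|=b$. We prove that no algorithm decides, for a nonsingular rational matrix $A$ of arbitrary order, whether the Picard method converges for every real right-hand side and every real starting vector. This remains true if $\rho(A^{-1}D)<1$ for all diagonal $D$ with entries in $[-1,1]$, so that the equation always has exactly one solution. It is likewise undecidable whether the inexact Picard method based on a given convergent splitting converges at a uniform linear rate once there are enough inner steps, and whether the modulus method for a P-matrix linear complementarity problem converges for all right-hand sides and starting vectors.

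## 1 Introduction

This paper concerns the absolute value equation (AVE)
$$Ax-|x|=b,\tag{1}$$
where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and the absolute value is taken entrywise. The AVE is equivalent to the linear complementarity problem [7, 10].

Its solvability is well understood. Let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$. Equation (1) has a unique solution for every $b$ if and only if $A-D$ is nonsingular for all $D\in\mathcal D$ [7, Theorem 3], and this can be tested in finitely many steps. In particular, it suffices that
$$\rho(A^{-1}D)<1\quad\text{for all }D\in\mathcal D.\tag{2}$$

The basic method for (1) is the Picard iteration
$$x^{(k+1)}=A^{-1}(|x^{(k)}|+b).\tag{3}$$
It converges if $\|A^{-1}\|_2<1$, and Rohn et al. [13] showed that it converges if $\rho(|A^{-1}|)<1$. Inexact Picard methods replace the linear solve by inner iterations. Salkuyeh [14], following Bai and Yang [1], used the Hermitian and skew-Hermitian splitting. Miao, Xiong and Wen [11] used its single-step version, which gives the Picard-SHSS method. The convergence proofs in [11, 14] assume that (3) is a contraction and then take enough inner steps. One would like to replace this assumption by a necessary and sufficient condition that can be checked, as has been done for solvability.

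We show that this is impossible for (3), and for inexact Picard methods with general splittings. From a Turing machine we compute a matrix $A$ satisfying (2). If the machine halts from every configuration, then (3) converges linearly, with constants independent of $b$. Otherwise (3) fails to converge for some $b$ and some starting vector.

The closest earlier results are the undecidability of stability for saturated linear systems, due to Blondel et al. [4], and its consequence for ReLU networks [9]. They concern one fixed map. Here $b$ is arbitrary, and changing $b$ moves every kink independently. Any component can then act as $x\mapsto x$ or as $x\mapsto-x$, which destroys an ordinary simulation and may create divergence of its own. Moreover, every stored number in (3) passes through an absolute value at every step, so there is no linear memory to rely on. This also separates (3) from the feedback systems in the counterexamples to the discrete-time Kalman conjecture [6, 15]. Our matrix contains an oscillator that loses amplitude unless the simulation passes tests of its own components.

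Section 2 describes the methods and states the main theorem. Section 3 constructs the oscillator, and Section 4 constructs the matrix. The theorem is proved in Section 5.

## 2 The Picard and inexact Picard methods

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. A splitting $A=M-N$ is *convergent* if $M$ is nonsingular and $T=M^{-1}N$ has $\rho(T)<1$.

**The inexact Picard iteration method.** *Given $x^{(0)}$ and positive integers $l_0,l_1,\dots$, repeat for $k=0,1,\dots$:*

*(a) Put $x^{(k,0)}=x^{(k)}$.*

*(b) For $0\le l<l_k$, solve $Mx^{(k,l+1)}=Nx^{(k,l)}+|x^{(k)}|+b$.*

*(c) Put $x^{(k+1)}=x^{(k,l_k)}$.*

Suppose that (1) has a unique solution $x^*$ for every $b$. A method *converges uniformly* if there are $C$ and $\gamma<1$ such that
$$\|x^{(k)}-x^*\|\le C\gamma^k\|x^{(0)}-x^*\|\quad\text{for all }b,\ x^{(0)},\ k.$$

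**Proposition 1.** *Let $A$ be nonsingular, let (1) be uniquely solvable for every $b$, and fix a convergent splitting. The Picard method converges uniformly if and only if, for some $l^*$, the inexact method converges uniformly with the same $C,\gamma$ for all sequences with $l_k\ge l^*$.*

*Proof.* Put $\phi(e)=|x^*+e|-|x^*|$. As in [11], an outer step with $l$ inner steps maps the error $e$ to
$$A^{-1}\phi(e)+T^l\big(e-A^{-1}\phi(e)\big).$$
If (3) converges uniformly, choose $k$ with $C\gamma^k\le1/4$. The Lipschitz constants of these maps are bounded independently of $b$. Hence, for large $l^*$, the results of $k$ inexact steps and $k$ exact steps differ by at most $\|e\|/4$, and $k$ inexact steps halve the error. For the converse, let $l\to\infty$. ∎

A Turing machine is *mortal* if it halts from every configuration, with arbitrary contents on its infinite tape. Hooper [8] proved that mortality is undecidable.

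**Theorem 1.** *There is an algorithm that computes from a Turing machine a nonsingular rational matrix $A$ and a rational vector $b^\circ$ with the following properties.*

*(i) Condition (2) holds, so (1) is uniquely solvable for every $b$.*

*(ii) If the machine is mortal, the Picard method converges uniformly.*

*(iii) Otherwise, for $b=b^\circ$ and some real $x^{(0)}$, the Picard sequence is bounded and does not converge.*

**Corollary 1.** *For rational matrices of arbitrary order satisfying (2), it is undecidable whether (3) converges for all $b$ and $x^{(0)}$. The two equivalent properties in Proposition 1 are also undecidable. For rational P-matrices $H$, it is undecidable whether the modulus method [5]*
$$(I+H)x^{(k+1)}=(I-H)|x^{(k)}|-q$$
*converges for all $q$ and $x^{(0)}$.*

*Proof.* The first two claims follow from Theorem 1 and Hooper's theorem. For the last, take $H=(A+I)^{-1}(A-I)$. Then $(I+H)^{-1}(I-H)=A^{-1}$, so the modulus method is (3). The complementarity problem for $H$ is uniquely solvable for every $q$, so $H$ is a P-matrix. ∎

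For the proof of Theorem 1 we regard an iteration $x_{t+1}=W|x_t|+w$ as a network. Each component is a *gate*, with input $x_t^i$ and output $y_t^i=|x_t^i|$. The inputs at time $t+1$ are affine functions of the outputs at time $t$. A solution is called a *true run*.

A *free run* is a solution of
$$x_{t+1}=Wy_t,\qquad y_t^i=\phi_i(x_t^i),$$
where the $\phi_i$ are arbitrary 1-Lipschitz functions with $\phi_i(0)=0$, independent of $t$. If $W=A^{-1}$, the Picard errors for any $b$ form a free run. Multiplying a free run by a nonzero real number gives a free run for rescaled gates. A *past run* is a bounded free run on $t\le0$.

**Lemma 1.** *If every past run is zero, there are $C$ and $\gamma<1$ such that $\|x_t\|\le C\gamma^t\|x_0\|$ for every free run and all $t\ge0$.*

*Proof.* The admissible gate functions form a compact set under locally uniform convergence. Suppose the ratios $\|x_t\|/\|x_0\|$ were unbounded over all free runs. Stop the runs at running maxima, normalize their last vectors, and shift the stopping times to zero. Their lengths tend to infinity, so a limit is a nonzero past run.

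Thus the ratios are bounded. If $\|x_k\|>\|x_0\|/2$ were possible for arbitrarily large $k$, the same limiting argument would apply. Hence some fixed number of steps always halves the norm. ∎

In a true run, a gate transmits a signal $u$ with $|u|\le R$ unchanged, since $|u+R|-R=u$. We call a gate used in this way a *wire*. In a free run, wires are as arbitrary as all other gates.

## 3 The clock

Let $P\ge5$ be coprime to $6$, and take indices modulo $P$. The *phase* of a time is its residue modulo $P$. Let $\mathbb R_0^P$ be the space of vectors with zero sum, and put
$$Ue_i=e_{i+1},\qquad p_t=e_t-\mathbf 1/P.$$
For admissible gate functions $\phi_{ij}$, define
$$L(z)=\frac1P\sum_{i<j}(e_i-e_j)\,\phi_{ij}(z^i-z^j),\qquad z\in\mathbb R^P_0.$$
If all gates are the identity, then $L(z)=z$. The next lemma uses redundancy to remove independent sign ambiguities, as in real phase retrieval [2].

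**Lemma 2.** *The map $L$ is nonexpansive. If $\|L(z)\|=\|z\|$, there is $s\in\{\pm1\}$ with $\phi_{ij}(z^i-z^j)=s(z^i-z^j)$ for all pairs.*

*Proof.* The map $z\mapsto P^{-1/2}(z^i-z^j)_{i<j}$ is an isometry, which gives the first claim. Equality of norms forces the gate outputs to be the differences of a vector $\tilde z\in\mathbb R_0^P$ with $|\tilde z^i-\tilde z^j|=|z^i-z^j|$ for all pairs. Distances determine a point configuration on the line up to translation and reflection. Hence $\tilde z=\pm z$. ∎

For $i\ne j$ put
$$g_{ij}=\frac1{2P(P-3)}\sum_{d\ne0,\pm(i-j)}(2I-U^d-U^{-d})(e_i+e_j).$$
The vector $P(P-3)g_{ij}$ has entries $P-3$ at $i$ and $j$, entries $-1$ at $2i-j$ and $2j-i$, and entries $-2$ elsewhere. Consequently
$$g_{ij}\in\mathbb R_0^P,\qquad\sum_{j\ne i}g_{ij}=p_i.\tag{4}$$

**Lemma 3.** *Let $z_t=U^tz$ with $z\in\mathbb R_0^P$, and let the functions $\psi_{ij}$ be 1-Lipschitz. Then*
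$$\sum_{t=0}^{P-1}\sum_{i<j}\langle z_t,g_{ij}\rangle\,\psi_{ij}(z_t^i-z_t^j)\le P\|z\|^2.\tag{5}$$
*Equality implies that $z$ is a multiple of some $p_r$. If $z\ne0$ and all $\psi_{ij}$ are odd, the inequality is strict.*

*Proof.* Fix $i,j,d$, and put $y_t=\psi_{ij}(z_t^i-z_t^j)$ and $a_t=z_t-z_{t+d}$. Summation by parts gives
$$\begin{aligned}\sum_t\langle z_t,(2I-U^d-U^{-d})(e_i+e_j)\rangle y_t&=\sum_t(a_t^i+a_t^j)(y_t-y_{t+d})\\&\le\sum_t|(a_t^i)^2-(a_t^j)^2|\le2\|z-U^dz\|^2.\end{aligned}$$
Each $d\ne0$ occurs for $P(P-3)/2$ pairs, and $\sum_d\|z-U^dz\|^2=2P\|z\|^2$. This proves (5).

Equality for $d=1$ requires $a_0^ia_0^j=0$ for all nonadjacent $i,j$. Thus $z-Uz$ is supported on two adjacent positions, and $z$ is a multiple of some $p_r$. For such $z$ and odd functions, the left side of (5) is zero. ∎

**The clock.** Each pair $i<j$ has one wire with input $z_t^i-z_t^j$. It also has an odd number of *folding gates*, with inputs $z_t^i-z_t^j+\ell_t$. One of these, the *reference gate*, has $\ell=0$. The other signals $\ell$ occur in opposite pairs and will be supplied by the rest of the network. Let $y_t^{ij}$ be the output of the wire and $\bar y_t^{ij}$ the mean output of the folding gates. Set
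$$z_{t+1}=U\big((1-\varepsilon)L_t+\varepsilon F_t\big),\qquad L_t=\frac1P\sum_{i<j}(e_i-e_j)y_t^{ij},\qquad F_t=\sum_{i<j}g_{ij}\bar y_t^{ij}.\tag{6}$$

For a given pair write $k_t=p_t^i-p_t^j$. Thus $k_t$ is $1$ at phase $i$, is $-1$ at phase $j$, and is $0$ otherwise. By (4), $z_t=p_t$ is a true run of the clock if $|\ell_t|\le|k_t|$ for every folding gate.

In free runs we also allow a perturbation vector $\pi_t$ to be added to the gate inputs. A *window* is a time interval $[t_0,t_0+2P]$, and its two *periods* are $[t_0,t_0+P)$ and $[t_0+P,t_0+2P)$. We consider windows with $z_{t_0}\ne0$ on which
$$|\ell_t|\le\varepsilon^2\|z_{t_0}\|\ \text{ for every }\ell,\qquad\|\pi_t\|\le\varepsilon^2\|z_{t_0}\|.\tag{7}$$
Given $\tau\le1/10$, call the window *regular* if $\|z_t-\mu p_{t+r}\|\le\tau|\mu|$ throughout, for some $\mu\ne0$ and some integer $r$.

In a regular window, negate the run and shift time so that $\mu>0$ and $r=0$. For small $\varepsilon$, each gate of the pair $i,j$ has its largest input in a period at phase $i$, and its smallest at phase $j$. For such a gate put $u_t=x_t-y_t$ and $v_t=x_t+y_t$. Both are nondecreasing functions of $x_t$. Label the times of the period by their phases, and define the gate's *defect* by
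$$\delta=u_i-u_j\quad\text{(wire)},\qquad\delta=\sum_{t\ne i,j}\big[(u_i-u_t)+(v_t-v_j)\big]\quad\text{(folding gate)}.$$
All these differences are nonnegative. Let $E$ be the sum of the defects over all clock gates and both periods. Let $\omega$ be the sum over both periods of the oscillation $\max\|\pi_t-\pi_{t'}\|$.

**Lemma 4.** *Given $P$ and the numbers of folding gates, there is $\tau\in(0,1/10]$ such that, for every sufficiently small $\varepsilon>0$, there are $c,C>0$ with the following properties under (7).*

*(a) If the window is not regular, then $\|z_{t_0+2P}\|\le(1-\varepsilon^2)\|z_{t_0}\|$.*

*(b) If it is regular, then $\|z_{t_0+2P}\|\le\|z_{t_0}\|-cE+C\omega$.*

*(c) On each period of a regular window, the following hold with errors at most $C(E+\omega)$. The vector $U^{-1}z_{t+1}-z_t$ is constant, and $z_t=\zeta+\lambda_tp_t$ for a fixed vector $\zeta$ and scalars $\lambda_t$. Every folding gate has constants $\alpha,\beta$ with*
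$$y_t=\alpha+k_t(x_t-\beta),\qquad x_t=\beta\ \text{ if }k_t=0.\tag{8}$$
*Its signal $\ell_t$ is constant on the phases with $k_t=0$.*

*Proof.* We first prove (c) and (b). Normalize $\mu=1$ and consider one period. Let $E_1$ and $E_2$ be the total defects of the wires and of the folding gates. In this part, the implied constants do not depend on $\varepsilon$ or $\tau$.

For a wire, $u_t$ has oscillation $\delta$. Since $\langle p_t,e_i-e_j\rangle=k_t$, we obtain
$$L_t-z_t=\text{const}+O(E_1+\omega),\qquad\sum_t\langle p_t,L_t-z_t\rangle=-E_1/P+O(\omega).\tag{9}$$

For a folding gate, (8) holds with error $O(\delta)$ if $\alpha=(v_j-u_i)/2$ and $\beta=(v_j+u_i)/2$. Comparison with the reference gate gives the assertion about $\ell$.

The reference gates show that $z_t^i-z_t^j$ equals a constant $\beta_{ij}$ away from phases $i,j$, up to $O(E_2+\omega)$. A time outside three given phases shows that $\beta_{ij}+\beta_{jk}=\beta_{ik}$, with the same accuracy. Hence $z_t=\zeta+\lambda_tp_t+O(E_2+\omega)$.

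Now average (8) over the folding gates of a pair. The signals $\ell$ cancel, so $\bar y_t^{ij}=\text{const}+\lambda_t|k_t|+O(E_2+\omega)$. By (4),
$$F_t-z_t=\text{const}+O(E_2+\omega).\tag{10}$$
This proves (c).

The entries $g_{ij}^t$ with $t\ne i,j$ are negative and sum to $-2/P$. Therefore each folding gate satisfies
$$\sum_t\langle p_t,g_{ij}\rangle y_t=\frac12\sum_{t\ne i,j}|g_{ij}^t|\,(y_i+y_j-2y_t)\le\frac{x_i-x_j}P-\frac{\delta}{2P(P-3)}.$$
Average over the gates of each pair, and sum over the pairs. The first terms on the right add up to $\sum_t\langle p_t,z_t\rangle+O(\omega)$. Thus, for some $c_1>0$,
$$\sum_t\langle p_t,F_t-z_t\rangle\le-c_1E_2+O(\omega).\tag{11}$$

Over the period, $U^{-t}z_t$ changes by
$$\Delta=\sum_tU^{-t}\big[(1-\varepsilon)(L_t-z_t)+\varepsilon(F_t-z_t)\big].$$
Constant vectors contribute nothing, because $\sum_tU^{-t}=0$ on $\mathbb R_0^P$. With $E'=E_1+\varepsilon E_2$, relations (9)–(11) give
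$$\langle p_0,\Delta\rangle\le-c_2E'+C_2\omega,\qquad\|\Delta\|\le C_2(E'+\omega).$$
The change in $\|z\|^2$ is at most $2\langle p_0,\Delta\rangle+2\tau\|\Delta\|$. Choosing $\tau\le c_2/(2C_2)$ and adding the two periods proves (b).

Suppose that (a) fails along a sequence $\varepsilon\to0$, with $t_0=0$ and $\|z_0\|=1$. We have $\|L_t\|^2\le\|z_t\|^2+O(\varepsilon^2)$ and
$$\|z_{2P}\|^2-1=\sum_{t<2P}\big(\|L_t\|^2-\|z_t\|^2\big)+2\varepsilon\sum_{t<2P}\langle L_t,F_t-L_t\rangle+O(\varepsilon^2).$$
Pass to a limit of the runs and gates. By Lemma 2, the limit has signs $s_t$ with $L_t=s_tz_t$ and $z_{t+1}=s_tUz_t$. It also satisfies
$$\sum_{t<2P}s_t\langle z_t,F_t\rangle\ge2P.\tag{12}$$

We claim that $s_t$ is constant. If $s_t\ne s_{t'}$, the Lipschitz condition gives $(z_t^i-z_t^j)(z_{t'}^i-z_{t'}^j)\le0$ for every pair. Both vectors are nonconstant, so one of these products is nonzero. Hence $\langle z_t,z_{t'}\rangle<0$.

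Since $\langle z_t,z_{t+1}\rangle=s_t\langle z_0,Uz_0\rangle$, the sign changes at most once. If it changes, there are either $P$ consecutive plus signs or $P+1$ consecutive minus signs. In the first case the corresponding vectors sum to zero, and in the second they include two opposite vectors. In neither case can they all have negative inner product with a vector belonging to the other sign. This proves the claim.

If $s_t\equiv-1$, then $z_t=(-1)^tU^tz_0$. Combining times $t$ and $t+P$ shows that the left side of (12) is twice the left side of (5), taken with minus the odd parts of the mean folding functions. This contradicts Lemma 3.

So $s_t\equiv1$, and Lemma 3 gives $z_t=\mu p_{t+r}$. The windows were therefore eventually regular, a contradiction. ∎

Suitable rational constants in Lemma 4 can be computed. Only finitely many values of each gate function are involved, and 1-Lipschitz data on a finite set extend to the line. For given constants the lemma is thus a sentence about the real numbers. Such sentences are decidable [16], so the constants can be found by search.

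## 4 The construction of the matrix

We use the standard encoding of a Turing machine by affine maps [4, 12].

**Lemma 5.** *From a Turing machine one can compute disjoint compact rational boxes $K_a\subset\mathbb R^3$ and invertible rational affine maps $f_a$ such that the machine is not mortal exactly when there is an orbit*
$$\xi_n\in K_{a_n},\qquad\xi_{n+1}=f_{a_n}(\xi_n),\qquad n\in\mathbb Z.$$
*The projections of two boxes on a coordinate axis are equal or disjoint.*

*Proof.* Let the alphabet be $\{0,\dots,r-1\}$ and put $\iota_c(u)=(2c+u)/(2r)$. Encode a half-tape $c_1c_2\dots$ by $\lim\iota_{c_1}\cdots\iota_{c_k}(0)$. The three coordinates are the state number and the two half-tapes. A box fixes a nonhalting combination of the state and the first symbol of each half-tape. On a box, a step translates the state number and applies maps $\iota_c^{\pm1}$ to the other coordinates.

An infinite computation gives a forward orbit, and compactness gives a two-sided one. Conversely, associate with $u\in[0,1]$ the maximal finite or infinite word such that $u\in\iota_{c_1}\cdots\iota_{c_k}[0,1]$ for every prefix. The word of $\iota_c(u)$ is $c$ followed by the word of $u$. An orbit therefore describes a computation that neither halts nor exhausts its words. Extending finite words arbitrarily gives a nonhalting configuration. ∎

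We now build a network in which every orbit gives a true run with $z_t=p_t$. We call it the *intended run*. The construction does not require knowing whether an orbit exists.

A signal is *available* if it is a fixed affine function of the current outputs. Since $z_{t+1}$ is available, so is every rational $P$-periodic signal. We use three operations, each of which takes one time step:

- Wires delay a signal.
- A signal $|u|\le R$ is multiplied by a bit $\chi\in\{0,1\}$ through $2\chi u=|u+R(2\chi-1)|+|u+R|-2R$.
- If $u\notin(\alpha,\beta)$, the bit indicating $u\ge\beta$ is $\frac12+\frac{|u-\alpha|-|u-\beta|}{2(\beta-\alpha)}$.

A circuit of these operations, without feedback, computes the indicators of the boxes from $\xi_n$, and then computes $\xi_{n+1}$.

For signals in a past run, put $\|u\|_\infty=\sup_t\|u_t\|$ and $[u]=\sup_t\|u_t-u_{t-2}\|$. No gate increases either quantity. From now on $\pi_t$ may perturb every gate input, and we write
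$$m=\|z\|_\infty,\qquad m'=m+\|\pi\|_\infty.$$

**Step 1: the generator.** This part of the network produces the orbit. Its feedback loop must be unable to sustain itself without the clock, whatever the gates do. For this we use two filters.

**Lemma 6.** *Let $0<\theta<1$ and $q=1-\theta$, and consider bounded sequences on $t\le0$ with admissible gates.*

*(a) If $X_{t+1}=q\phi(X_t)+\theta u_t$ is scalar, then $\|X\|_\infty\le\|u\|_\infty$ and $[X]\le16\theta\|u\|_\infty$.*

*(b) If $Y_{t+1}=U(qL(Y_t)+\theta u_t)$ in $\mathbb R_0^5$, then $\|Y\|_\infty\le C_0([u]+\theta\|u\|_\infty)$ for an absolute constant $C_0$.*

*Proof.* (a) The first bound is immediate. It gives $|X_{t+1}-\phi(X_t)|\le\nu:=2\theta\|u\|_\infty$. Let $[\alpha,\beta]$ be the closed convex hull of the values of $X$. Every value has a predecessor, so on this interval $\phi$ takes a value at most $\alpha+\nu$ and a value at least $\beta-\nu$. The two arguments lie within $2\nu$ of opposite endpoints. By the Lipschitz condition, $\phi$ is within $3\nu$ of either $x\mapsto x$ or $x\mapsto\alpha+\beta-x$ on the whole interval. Hence $[X]\le8\nu$.

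(b) Put $S=UL$. By Lemma 2, $S(S(Y))=Y$ implies $Y=\pm U^2Y$, and so $Y=0$. Compactness and rescaling give $\|Y\|\le C\|Y-S(S(Y))\|$, with $C$ independent of the gates. Nonexpansiveness gives $\|Y\|_\infty\le\|u\|_\infty$ and $[Y]\le[u]$. Moreover, $\|Y_t-S(S(Y_{t-2}))\|\le4\theta\|u\|_\infty$. These inequalities bound first $Y_{t-2}$ and then $Y_t$ as claimed. ∎

Let $h$ be a large multiple of $5$, and take $\theta=1/h$ and $P=6h+5$. The intended output of the generator is $v_t=\xi_{\lfloor t/P\rfloor}$. Define the moving average
$$(\mathcal Hu)_t=\frac\theta{1-q^h}\sum_{i=0}^{h-1}q^iu_{t-1-i}.$$
It satisfies $(\mathcal Hu)_{t+1}=q(\mathcal Hu)_t+\theta u_t'$, where $u_t'=(u_t-q^hu_{t-h})/(1-q^h)$. The operation $u\mapsto u'$ uses $h$ wires and has gain at most $3$. We close the following loop, filtering each coordinate separately.

(a) Feed $v'$ into filter (a), with a wire as its gate. In the intended run, $X=\mathcal Hv$.

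(b) Multiply by clock bits to form $u_t=X_{t-1}U^t(e_0-e_1)\in\mathbb R_0^5$. Feed $u'$, projected on $\mathbb R_0^5$, into filter (b), again built from wires. In the intended run, $Y_t=Z_tU^t(e_0-e_1)$ with $Z_t=(\mathcal H^2v)_{t-1}$.

(c) Recover $Z$ by multiplication with clock bits. We have $Z_t=\xi_n$ for $nP+3h\le t<(n+1)P$. For $t=(n+1)P+j$ with $0\le j<P$, select $Z_{t-P}$ if $j\ge3h$ and $Z_{t-P+3h}$ otherwise. The selected value is $\xi_n$, from which the circuit computes $v_t=\xi_{n+1}$. For large $h$ both delays exceed the depth of the circuits, and wires supply the remaining delay.

In a past run, Lemma 6 gives
$$\|v\|_\infty\le K\|Y\|_\infty+Cm',\qquad\|Y\|_\infty\le K\big([X]+\theta\|X\|_\infty\big)+Cm',$$
$$[X]+\theta\|X\|_\infty\le K\theta\|v\|_\infty+Cm'.$$
The constant $K$ is computable and independent of $h$, because a chain of wires has gain at most one. The clock and the perturbations enter only through $Cm'$, where $C$ may depend on $h$. Fix $h$ with $K^3\theta\le1/2$. All generator signals are then bounded by a constant times $m'$.

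**Step 2: the verifier.** To *test* an available signal away from phase $d$, we attach small multiples $\pm\ell$ of it to new folding gates of two pairs containing $d+1$. The shift accounts for the signal entering these gates one step later. To test it everywhere, we use two disjoint pairs. A test does not disturb the intended run if the signal vanishes at the tested phases.

Call a signal a *pulse signal* if it is constant away from one phase. Its *values* are its deviations from that constant, one per period. From the generator, form a source signal whose intended values are $(\chi_{a,n},\xi_{a,n})_a$, where $\chi_{a,n}$ indicates $a_n=a$ and $\xi_{a,n}=\chi_{a,n}\xi_n$. Let it vanish at the other phases, and test it there.

Arbitrary real values describe an orbit if they satisfy
$$\begin{gathered}|2\chi_{a,n}-1|=1,\qquad\sum_a\chi_{a,n}=1,\qquad\xi_{a,n}\in\chi_{a,n}K_a,\\\sum_a\xi_{a,n+1}=\sum_a\big[f_a(\xi_{a,n})+(\chi_{a,n}-1)f_a(0)\big].\end{gathered}\tag{13}$$
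The box conditions are linear inequalities $u\ge0$, which we write as $|u|-u=0$. A circuit without feedback evaluates the residuals of (13) on pulse signals. Each of its gates is meant to apply $\kappa(u)=u$ or $\kappa(u)=|u|$. Constant terms are supplied by clock pulses, and chains of $P$ wires bring consecutive values together.

To the input of each of these gates, add clock pulses $R$ and $-R$ at two phases other than its data phase. Subtract the intended responses $\kappa(R)$ and $\kappa(-R)$ from its output. Test the result away from the data phase, and pass it on. Finally, test the residuals of (13) everywhere.

In past runs the source is bounded by $C_1m'$, with $C_1$ independent of $R$. Choose $R$ larger than all intermediate values in the exact evaluation of (13), both on intended data and on arbitrary data of norm at most $16C_1$.

**Step 3: retaining the outputs.** The matrix constructed so far may be singular. We first add gates, without feedback, so that in every intended run the outputs at time $t$ are a fixed affine function of the inputs at time $t+1$. The purpose is similar to that of uncomputation in reversible computing [3].

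Let $\sigma_t=(t\bmod P,\,a_{\lfloor t/P\rfloor})$. Then $v_{t+1}$ is an invertible affine function of $v_t$, determined by $\sigma_t$. Let $\mathcal P[i,j]$ be the finite-dimensional space of signals that are affine in $v_{t-i}$, with coefficients depending on $\sigma_{t-i},\dots,\sigma_{t-j}$. By invertibility, these spaces increase with the interval $[i,j]$. A delay increases both indices by one.

Add a circuit that makes $\mathcal P[j,j]$ available for some $j\ge0$. Every intended gate output so far belongs to $\mathcal P[-d,d]$ for some $d\ge1$, with computable coefficients. Indeed, the filters are finite moving averages, and the sign of each gate input is determined by finitely many symbols $\sigma_t$. Put $k=2d+j+1$ and add the following gates.

(a) Attach a chain of $d+j+1$ wires to every existing gate. The last output of each chain lies in $\mathcal P[j+1,k]$.

(b) Make $\mathcal P[j+1,j+1]$ available by wires. If $\mathcal P[j+1,i]$ is available and $i<k$, multiply its elements by the indicators of $\sigma_{t-j}$. The products span $\mathcal P[j,i]$. Since multiplication takes one step, this makes $\mathcal P[j+1,i+1]$ available. In this way $\mathcal P[j+1,k]$ becomes available, and all the new outputs lie in it.

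(c) Choose a basis of affine functions $g$ that are positive on the boxes. Let $\chi$ range over the $\pm1$-valued functions of $\sigma_{t-j-1},\dots,\sigma_{t-k}$. Feed each signal $\chi\,g(v_{t-j-1})$ into a new gate. These signals span $\mathcal P[j+1,k]$. The absolute value removes $\chi$, so the new outputs lie in $\mathcal P[j+2,j+2]\subset\mathcal P[j+1,k]$.

Now every output either feeds a wire or lies in $\mathcal P[j+1,k]$. We therefore have a computable rational affine map $Q$ with $y_t=Q(x_{t+1})$ in every intended run.

**Step 4: making the matrix nonsingular.** Call the existing gates *old*. For these gates form the available signal
$$r_t=y_t-Q(\hat x_{t+1}),$$
where $\hat x_{t+1}$ is their next input, as prescribed above in terms of the outputs and $z_{t+1}$. Test every component of $r$ everywhere. Let $r_t'$ consist of the outputs of the resulting new folding gates minus those of their reference gates. Both $r$ and $r'$ vanish in intended runs.

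Let $W_0$ be the matrix of this network, and let $B$ be the linear part of $y\mapsto(r,r')$. If $W_0y=0$ and $By=0$, then the old outputs vanish, and hence so do the new ones. Thus $B$ is injective on $\ker W_0$.

Choose a rational matrix $J$ whose range is a complement of the range of $W_0$, and which maps $B(\ker W_0)$ bijectively onto that complement. Add
$$\pi_{t+1}=\eta J(r_t,r_t')\tag{14}$$
to the inputs. The matrix $W=W_0+\eta JB$ is nonsingular for every $\eta\ne0$, and the intended runs are unchanged. If the final network is $x_{t+1}=W|x_t|+w$, put
$$A=W^{-1},\qquad b^\circ=Aw.$$

The remaining parameters are chosen in the following order. The number of gates is now fixed, so first choose $\varepsilon$. Then choose the scale factors of the tests in Step 2, then those in Step 4, and finally $\eta>0$.

In a past run, each tested signal is bounded by a constant times $m'$, and this constant is known before its factor is chosen. Also $\|\pi\|_\infty\le C\eta m'$. We can therefore arrange that $|\ell|\le1$ in intended runs and that every past run satisfies
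$$\|x\|_\infty\le Cm,\qquad\|\ell\|_\infty\le\varepsilon^2m/2,\qquad\|\pi\|_\infty\le C\eta m\le\varepsilon^2m/2.\tag{15}$$
The proof below imposes further computable upper bounds on $\varepsilon$ and $\eta$, consistent with this order.

## 5 Proof of the main theorem

If the machine is not mortal, an orbit exists. Its intended run is bounded and has $z_t=p_t$, so it does not converge. This proves (iii).

For (i) and (ii), suppose that there is a nonzero past run. By (15), $m>0$. We show that one of its gates is nonlinear and that the machine has an orbit.

*The defects tend to zero in the past.* For the window starting at $t$, put $G_t=E+\omega$ if $\|z_t\|\ge m/2$ and the window is regular. Otherwise put $G_t=m$. In all cases $G_t\le Cm$. Constants below do not depend on $\eta$.

In a window of the first kind, Lemma 4(c) bounds the oscillation of $r_{s-1}$, as $s$ runs through either period, by $CG_t$. Comparing (8) for a new gate and for its reference gate then gives the same bound for $r_s'$. Apply the latter bound to the window starting at $t-1$. By (14), the quantity $\omega$ of the window starting at $t$ satisfies
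$$\omega\le C\eta(G_t+G_{t-1}).$$
If either window is of the second kind, this follows directly from (15).

Choose $c'>0$ small enough, in particular so that $c'G_t\le m/10$ always. Then choose $\eta$ small enough. Lemma 4(a) and (b) yield
$$\|z_{t+2P}\|\le\|z_t\|-2c'G_t+c'G_{t-1}\quad\text{whenever }\|z_t\|\ge m/2.$$
With $V_t=\sum_{s=t}^{t+2P-1}\|z_s\|+c'G_{t-1}$, this reads
$$V_t\ge V_{t+1}+c'G_t.\tag{16}$$

By (6) and (15), $\|z_{t+1}\|\le\|z_t\|+C_P\varepsilon m$, where $C_P$ depends only on $P$. We take $\varepsilon$ so small that the increase over $2P$ steps is at most $m/20$. A time at which $\|z\|\ge0.95m$ then gives an index $t$ with $V_{t+1}\ge1.8Pm$.

This inequality forces $\|z_s\|\ge0.8m$ for some $s\in[t+1,t+2P]$. Hence $\|z_t\|\ge m/2$, so (16) applies and $V_t\ge1.8Pm$. By induction, (16) holds at all earlier times. Since $V$ is bounded, $G_t\to0$ as $t\to-\infty$.

*A limiting run has an exact clock.* Take a limit of time shifts towards $-\infty$. We obtain a free run on $\mathbb Z$ with the same gates. All its windows are regular, $\|z_t\|\ge m/2$, the perturbation $\pi$ is constant, and the relations in Lemma 4(c) hold exactly. By (8), the reference gates are not linear.

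On each period, $z_t=\zeta+\lambda_tp_t$ and $U^{-1}z_{t+1}-z_t$ is constant. Thus $(\lambda_{t+1}-\lambda_t)p_t$ is constant, which forces $\lambda_t$ to be constant. Since the periods of different windows overlap, $z_t=\zeta+\lambda p_t$ for all $t$, after a time shift. Regularity gives $|\lambda|\ge m/4$.

Rescale the run so that $\lambda=1$. All clock signals now equal their intended values up to additive constants. Every tested signal is constant on its tested phases. Also $m'\le8$, so the source is a pulse signal whose values have norm at most $16C_1$.

*The verifier computes correctly.* We proceed through its gates by induction. The input of a gate equals a constant $\beta$, except that it is $\beta+u_n$ at the data phase and $\beta\pm R$ at the two added phases. Here $u_n$ is the correct intermediate value, so $|u_n|\le R$. The test of the output gives
$$\phi(\beta\pm R)-\phi(\beta)=\kappa(\pm R).$$
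A 1-Lipschitz function that changes by $\pm R$ over an interval of length $R$ is affine on that interval. Hence $\phi(\beta+u_n)-\phi(\beta)=\kappa(u_n)$, which completes the induction.

The residuals of (13) are tested everywhere, so their values are zero. The source values thus satisfy (13) and describe an orbit.

If the machine is mortal, Lemma 5 now shows that every past run is zero. Lemma 1 then gives uniform decay of all free runs.

For any machine, an eigenvalue of $WD$ of modulus at least one, with $D\in\mathcal D$, would give a nonzero past run with linear gates. We have shown that no such run exists. This proves (i). The Picard errors are therefore defined for every $b$ and form free runs, which proves (ii). ∎

**Remark.** For fixed $k$, the statement that $k$ Picard steps halve the error for all $b$ and $x^{(0)}$ is decidable [16]. The rational matrices for which (3) converges uniformly can therefore be enumerated. By Theorem 1, the least such $k$ is not bounded by any computable function of the bit size of $A$. The theorem does not bound the order of $A$, and it does not make $A$ positive definite. It therefore leaves open the corresponding decision problem for the Picard-SHSS method on positive definite matrices.
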